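\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\sN}{\mathsf N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dkl}{D_{\rm KL}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Blow-Up of the Best Gaussian Approximation in the Small Noise Limit of an Elliptic Inverse Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian measure which is closest, in Kullback-Leibler divergence, to the posterior for the log permeability in Darcy flow, given finitely many observations with noise level $\gamma\to0$. Neither the mean nor the covariance is restricted. We show that this approximation blows up, although the posterior does not. For the one dimensional benchmark of Pinski, Simpson, Stuart and Weber, the minimal divergence is asymptotic to $\Lambda\gamma^{-1/3}$, with a constant that we identify. Whatever the true medium, the optimal mean develops finitely many nearly impermeable barriers of thickness $\gamma^{1/3}$, at least half of them at sensors or at the boundary, and these carry the entire pressure drop. The pCN sampler built on the optimal Gaussian has no spectral gap and a stretched exponentially small acceptance rate, whereas the sampler built on the prior accepts at a polynomial rate. In every space dimension, and for every Mat\'ern prior with continuous samples, we prove that the permeability contrast under the optimal Gaussian tends to infinity.
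\end{abstract}

\section{Introduction}\label{sec:I}

Minimizing the Kullback-Leibler (KL) divergence over Gaussians is a standard way to summarize a posterior distribution. Pinski, Simpson, Stuart and Weber formulated this problem on function space in \cite{PSSWa}. In \cite{PSSWb} they computed minimizers and used them as proposals in the pCN algorithm \cite{CRSW}. On a groundwater flow problem the gain over standard pCN grew as the noise was reduced, and they closed by asking for an analysis showing improved spectral gaps at small noise.

Behind that question is a more basic one: what becomes of the best Gaussian as the noise vanishes? With finitely many observations, the posterior concentrates near a curved manifold of infinite dimension. One would expect the best Gaussian to settle on a plausible point of this manifold and to underestimate the variance there. We show that it does not settle at all. A Gaussian pays an entropy cost for each curved direction of the manifold. The total cost outweighs the prior, and the minimizer moves to increasingly singular media in order to reduce it.

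\subsection{Abstract Framework}

Let $\T=\R/\mathbb Z$ and $D=(0,1)\times\T^{d-1}$. Given $u\in C(\T^d)$, let $p=p_u$ solve
\begin{equation}\label{e:darcy}
-\nabla\cdot(e^u\nabla p)=0\ \text{ in }D,\qquad p(0,\cdot)=0,\quad p(1,\cdot)=1 .
\end{equation}
The vector $\cG(u)\in\R^K$ consists of $K\ge1$ linear functionals of $p_u$. For a centered Gaussian prior $\mu_0$ and data $y$, the posterior is
\begin{equation}\label{e:post}
\frac{d\mu_\gamma}{d\mu_0}(u)=\frac1{Z_\gamma}e^{-\Phi_\gamma(u)},\qquad \Phi_\gamma(u)=\frac{|\cG(u)-y|^2}{2\gamma^2}.
\end{equation}
We write $\cD(\gamma)$ for the minimum of $\Dkl(\nu\|\mu_\gamma)$ over \emph{all} Gaussians $\nu$; it is attained by \cite[Theorem 3.1]{PSSWa}. We consider two settings.

\emph{Problem A.} This is the example of \cite[Section 6.1]{PSSWb}, with the pressure drop scaled to one. Here $d=1$, the prior has covariance $\delta(-d^2/dx^2)^{-1}$ on periodic functions of mean zero, and $\cG_j(u)=p_u(x_j)$, where $0=x_0<x_1<\dots<x_K<x_{K+1}=1$. We call $x_0,\dots,x_K\in\T$ the \emph{nodes}. The data are \emph{admissible} if $0=y_0<y_1<\dots<y_K<y_{K+1}=1$, that is, if some medium produces them. The pressure gradient is the probability density
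\[
\rho_u=p_u'=e^{-u}\Big/\int_0^1e^{-u}dx .
\]
For $1\le i\le K+1$ put $I_i=(x_{i-1},x_i)$, $a_i=y_i-y_{i-1}$ and $w_i=(1_{\{i\le j\}}-y_j)_{j=1}^K\neq0$. If $w$ denotes the function equal to $w_i$ on $I_i$, then
\begin{equation}\label{e:ratio}
\cG(u)-y=\int_0^1w\rho_u\,dx .
\end{equation}

\emph{Problem B.} Here $d\ge1$, and the prior has covariance $(1-\Delta)^{-s}$ on $\T^d$ with $s>d/2$. The observations are $\cG_j(u)=\int_D\ell_jp_u\,dx$, with $\ell_j\in L^\infty$ nonnegative and linearly independent. The data are \emph{admissible} if $y=\cG(u^\dagger)$ for some $u^\dagger\in C^\infty(\T^d)$.

In both problems the admissible data form an open set, and for almost every such $y$ the posterior expectation of $\|u\|_\infty$ stays bounded as $\gamma\to0$ (Lemma \ref{l:post}).

\subsection{Main Results}

Limits are taken along an arbitrary sequence $\gamma\to0$, and ${\rm B}$ denotes the Beta function.

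\begin{theorem}\label{t:A}
Consider Problem A with admissible data.

{\rm (i)} $\gamma^{1/3}\cD(\gamma)\to\Lambda$. The constant $\Lambda$ is given by \eqref{e:Lambda}, does not depend on $\delta$, and satisfies
\begin{equation}\label{e:L0}
\Lambda_0\le\Lambda\le2^{2/3}\Lambda_0,\qquad \Lambda_0=\sum_{i=1}^{K+1}\Bigl(6\,{\rm B}(\tfrac12,\tfrac74)^2\,a_i|w_i|\Bigr)^{1/3}.
\end{equation}

{\rm (ii)} Let $\nu_\gamma$ be Gaussians, with means $m_\gamma$, such that $\gamma^{1/3}\Dkl(\nu_\gamma\|\mu_\gamma)\to\Lambda$. Along a subsequence there are points $z^1_\gamma,\dots,z^N_\gamma\in\T$, with $1\le N\le K+1$, such that $\rho_{m_\gamma}(z_\gamma^k)\asymp\gamma^{-1/3}$. At least half of them lie within $O(\gamma^{1/3})$ of a node. Whenever $r_\gamma/\gamma^{1/3}\to\infty$, the $r_\gamma$-neighborhood $U_\gamma$ of these points satisfies
\[
\int_{U_\gamma}\rho_{m_\gamma}dx\to1,\qquad \E^{\nu_\gamma}\int_{U_\gamma}\rho_u\,dx\to1 .
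\]
\end{theorem}

The best Gaussian therefore predicts a staircase for the pressure. Under the posterior, by contrast, Lemma \ref{l:post} shows that the set $U_\gamma$ with $r_\gamma=\gamma^{1/4}$ carries a vanishing part of the pressure drop, for every admissible $y$.

For a Gaussian $\nu$ with mean $m$, and $\beta\in(0,1]$, let pCN$(\nu,\beta)$ denote \cite[Algorithm 5.2]{PSSWb}. This is the Metropolis-Hastings chain for $\mu_\gamma$ with proposal $m+\sqrt{1-\beta^2}(u-m)+\beta\xi$, where $m+\xi\sim\nu$. Its \emph{acceptance rate} is the mean acceptance probability at stationarity.

\begin{theorem}\label{t:mcmc}
Let $\nu_\gamma$ be as in Theorem \ref{t:A}{\rm(ii)}. For small $\gamma$ and every $\beta\in(0,1]$, the $L^2(\mu_\gamma)$ spectral gap of {\rm pCN}$(\nu_\gamma,\beta)$ is zero, and its acceptance rate is at most a constant times
\[
\gamma^{-K}\exp\bigl(-(\tfrac14\Lambda-o(1))\,\beta^2\gamma^{-1/3}\bigr),
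\]
uniformly in $\beta$. The acceptance rate of {\rm pCN}$(\mu_0,\beta)$ and the spectral gap of {\rm pCN}$(\mu_0,1)$ are at least a constant times $\gamma^K$.
\end{theorem}

The blow-up is not special to one dimension or to a rough prior. Write $\osc u=\max u-\min u$ for the logarithm of the permeability contrast.

\begin{theorem}\label{t:B}
Consider Problem B with admissible data. Then $\cD(\gamma)=o(\gamma^{-d/2s})$. Any Gaussians $\nu_\gamma$ with $\Dkl(\nu_\gamma\|\mu_\gamma)=o(\gamma^{-d/2s})$, and in particular the minimizers, satisfy
\[
\nu_\gamma(\osc u\le R)\to0\qquad\text{for every }R<\infty .
\]
\end{theorem}

\subsection{Relation to Previous Work}

The closest work is by Lu, Stuart and Weber, who found $\Gamma$-limits of the Gaussian KL problem for measures on $\R^d$ concentrating at finitely many points \cite{LSWa}, and for transition paths \cite{LSWb}. For an isolated mode, refined error bounds are given in \cite{KR}. Robustness to small noise of samplers based on Laplace approximations is proved in \cite{SSW,RS,EGRS}, for posteriors concentrating at points or along a linear subspace. Rudolf and Sprungk \cite{RS} anticipate that a single Hessian will not suffice on a curved manifold, and Au, Graham and Thiery \cite{AGT} design a sampler for that case. David \cite{David} proves limits on the accuracy of Gaussians transported along geodesics, for curved ridges in finite dimensions. To our knowledge, neither the growth of $\cD(\gamma)$ nor the behavior of its minimizers has been determined for a curved manifold of infinite dimension.

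That variational approximations favor flat regions is an old idea in machine learning \cite{HvC,Ghosh}. We also borrow several techniques. The convexity argument in Lemma \ref{l:quad} is of the type introduced by Kempf and Ness \cite{KN}. Appendix \ref{a:bar} uses the Modica-Mortola inequality \cite{MM}, and cutting arguments in the spirit of concentration compactness \cite{Lions}. The relabeling of isobars in Lemma \ref{l:lam} is a known source of non-uniqueness in current density imaging \cite{KKSY}. The loss of a spectral gap through light proposal tails goes back to \cite{MT}.

\subsection{Outline}

Section \ref{sec:S} computes the cost of one curved direction and explains the exponent $1/3$. Section \ref{sec:G} contains the general Gaussian estimates. Theorems \ref{t:A}, \ref{t:mcmc} and \ref{t:B} are proved in Sections \ref{sec:A}, \ref{sec:M} and \ref{sec:B}, and Section \ref{sec:C} discusses their scope. Two appendices contain the deterministic arguments. Constants implied by $\lesssim$ and $O(\cdot)$ never depend on $\gamma$.

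\section{Scalar Example}\label{sec:S}

Suppose that $u_2+\frac\tau2u_1^2$ is observed with noise $\gamma$, and that the prior on $(u_1,u_2)$ is standard normal. If a Gaussian gives $u_1$ the variance $c$, then the observed quantity has variance at least $\tau^2c^2/2$, however $u_2$ is correlated with $u_1$. Shrinking $c$ costs the relative entropy $S(c)=\frac12(c-1-\log c)$. The price of the curvature $\tau$ is therefore $f(|\tau|/\gamma)$, where
\[
f(t)=\min_{c>0}\bigl\{S(c)+\tfrac14t^2c^2\bigr\}.
\]
The minimizer $c(t)\in(0,1]$ solves $t^2c^2=1-c$, and $f'(t)=\frac12tc(t)^2$.

\begin{lemma}\label{l:sum}
Let $\kappa=\frac2{3\pi}{\rm B}(\frac12,\frac74)$. For all $T\ge0$,
\[
\kappa\sqrt T-O\bigl(\log(2+T)\bigr)\le\sum_{k\ge1}f\Bigl(\frac T{\pi^2k^2}\Bigr)\le\kappa\sqrt T .
\]
\end{lemma}

\begin{proof}
Integrating by parts twice,
\[
\int_0^\infty f(k^{-2})\,dk=\frac12\int_0^\infty t^{1/2}c(t)^2dt=\frac23\int_0^1c^{-1/2}(1-c)^{3/4}dc=\pi\kappa .
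\]
Since $f$ increases, the sum lies between the corresponding integrals over $k>1$ and $k>0$. Taking $c=1/(1+t)$ gives $f(t)\le\frac12\log(1+t)+\frac14$, which bounds their difference.
\end{proof}

As motivation for what follows, suppose in Problem A that the pressure drops across a layer of width $h$, on which $\rho\approx1/h$. The curvatures are of order $h/k^2$, so Lemma \ref{l:sum} suggests a cost of $(h/\gamma)^{1/2}$. The prior charges $1/h$ for the layer. The two costs balance at $h=\gamma^{1/3}$, where they are far smaller than the cost $\gamma^{-1/2}$ of a smooth medium.

\section{Gaussian Approximations}\label{sec:G}

In subsection \ref{ss:set} we fix notation. Subsection \ref{ss:quad} extends the scalar calculation to arbitrary covariances, and subsection \ref{ss:post} concerns the posterior.

\subsection{General Setting}\label{ss:set}

Let $(\cH,\|\cdot\|)$ be the Cameron-Martin space of $\mu_0$. We express covariances relative to the prior. For a bounded operator $C\succeq0$ on $\cH$, let $\sN(m,C)$ be the law of $m+\sum_k\xi_kC^{1/2}e_k$, where $(e_k)$ is an orthonormal basis and the $\xi_k$ are independent standard normals. Thus $\mu_0=\sN(0,I)$. By the Feldman-H\'ajek theorem, a Gaussian with finite divergence is of the form $\nu=\sN(m,C)$, with $m\in\cH$, $C$ invertible and $C-I$ Hilbert-Schmidt. If $c_k$ are the eigenvalues of $C$, then
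\begin{equation}\label{e:J}
\Dkl(\nu\|\mu_\gamma)-\log Z_\gamma=J_\gamma(\nu):=\tfrac12\|m\|^2+S(C)+\E^\nu\Phi_\gamma,\qquad S(C)=\sum_kS(c_k).
\end{equation}
We define $C\wedge L$ and $(C-L)_+$ by functional calculus and put $S_-(C)=S(C\wedge1)$. Note that $\tr(C-2)_+\le4S(C)$.

We use three standard facts \cite{Bog}. If $C'\preceq C$, then $\sN(m,C)$ is the convolution of $\sN(m,C-C')$ and $\sN(0,C')$. The tail probabilities of a seminorm under $\sN(0,C)$ increase with $C$ (Anderson). Such a seminorm has Gaussian tails, and its moments are comparable up to universal constants (Fernique).

Let $F$ be a smooth real function on $C(\T^d)$ whose derivatives grow at most exponentially, and regard $DF$ and $D^2F$ as a vector and an operator on $\cH$. With expectations under $\sN(m,C)$, define $\mathcal R=\E F^2-(\E F)^2-\|C^{1/2}\E DF\|^2$. Then
\begin{equation}\label{e:chaos}
\tfrac12\|C^{1/2}(\E D^2F)C^{1/2}\|_\HS^2\le\mathcal R\le\tfrac12\E\|C^{1/2}D^2F\,C^{1/2}\|_\HS^2 .
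\end{equation}
Indeed, if $F_k$ is the component of $F$ in the $k$th Wiener chaos, the three terms equal $\E F_2^2$, $\sum_{k\ge2}\E F_k^2$ and $\sum_{k\ge2}\binom k2\E F_k^2$; compare \cite{HK}.

For a closed subspace $V\subset\cH$, let $C_V$ be the inverse of the compression of $C^{-1}$ to $V$. This is the conditional covariance given the component in $V^\perp$. Extended by zero, it satisfies $C_V\preceq C$. With entropies computed on $V$, the min-max principle for $C^{-1}$ gives
\begin{equation}\label{e:inter}
S_-(C_V)\le S_-(C).
\end{equation}

\subsection{The Cost of Curvature}\label{ss:quad}

The next lemma says that correlations cannot reduce the cost found in Section \ref{sec:S}, even when the curvatures have different signs.

\begin{lemma}\label{l:quad}
Let $A_1,\dots,A_K$ be bounded self-adjoint operators with common orthonormal eigenvectors $e_k$, and let $\lambda_k\in\R^K$ collect the eigenvalues belonging to $e_k$. For every $C$ as in \eqref{e:J},
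\[
S_-(C)+\tfrac14\sum_j\|C^{1/2}A_jC^{1/2}\|_\HS^2\ge\sum_kf(|\lambda_k|).
\]
\end{lemma}

\begin{proof}
If $C'\preceq C$ then $(C')^{1/2}=TC^{1/2}$ for a contraction $T$. Hence $\|C^{1/2}AC^{1/2}\|_\HS$ is monotone in $C$. We may thus assume that $C\preceq I$ and then, by \eqref{e:inter}, replace $C$ by $C_V$ with $V={\rm span}\{e_1,\dots,e_r\}$. It remains to minimize
\[
F(C)=\tfrac12(\tr C-r-\log\det C)+\tfrac14\sum_j\tr(A_jCA_jC)
\]
over positive definite $r\times r$ matrices. The gradient $\frac12(I-C^{-1}+\sum_jA_jCA_j)$ vanishes at the diagonal matrix $C_*$ with entries $c(|\lambda_k|)$. Any other positive definite matrix lies on a curve $C(t)=C_*^{1/2}e^{tX}C_*^{1/2}$, with $X$ symmetric. In an eigenbasis of $X$, with eigenvalues $\chi_k$,
\[
\tr C(t)=\sum_k(C_*)_{kk}e^{t\chi_k},\qquad \tr\bigl((A_jC(t))^2\bigr)=\sum_{k,l}(C_*^{1/2}A_jC_*^{1/2})_{kl}^2\,e^{t(\chi_k+\chi_l)},
\]
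and $\log\det C(t)$ is affine. So $F(C(t))$ is convex in $t$, and $F\ge F(C_*)=\sum_{k\le r}f(|\lambda_k|)$. Now let $r$ increase.
\end{proof}

\subsection{The Posterior}\label{ss:post}

For admissible $y$ there is $m\in\cH$ with $\cG(m)=y$ and $D\cG(m):\cH\to\R^K$ onto. In Problem A this follows from $D\cG(m)\zeta=-\int w\rho_m\zeta$, because the $w_i$ span $\R^K$. For Problem B see Lemma \ref{l:lam}.

\begin{lemma}\label{l:post}
For admissible $y$ we have $\gamma^K\lesssim Z_\gamma\le1$, and $\|u\|_\infty\lesssim\sqrt{\log(1/\gamma)}$ with $\mu_\gamma$-probability tending to one. For Lebesgue almost every admissible $y$, $\sup_{\gamma\le1}\E^{\mu_\gamma}\|u\|_\infty<\infty$.
\end{lemma}

\begin{proof}
Choose a $K$-dimensional subspace of $\cH$ on which $D\cG(m)$ is invertible. Under $\mu_0$, write $u=\xi+u^\perp$, where $\xi$ is standard normal in this subspace and independent of $u^\perp$. For $u^\perp$ in a neighborhood of $m^\perp$, which has positive probability, the implicit function theorem gives a bounded solution $\xi$ of $\cG(u)=y$. On a ball of radius $\gamma$ about it, $\Phi_\gamma\lesssim1$. Hence $Z_\gamma\gtrsim\gamma^K$, and Fernique's theorem gives the second claim. Finally, let $\pi$ be the image under $\cG$ of the finite measure $\|u\|_\infty\mu_0(du)$. Then $\E^{\mu_\gamma}\|u\|_\infty\lesssim\gamma^{-K}\int e^{-|z-y|^2/2\gamma^2}\pi(dz)$. This is bounded by a multiple of the Hardy-Littlewood maximal function of $\pi$ at $y$, which is finite almost everywhere.
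\end{proof}

In particular $\log Z_\gamma$ is negligible in our asymptotics, and we work with $J_\gamma$.

\section{The One Dimensional Problem}\label{sec:A}

We first describe an effective functional of the mean. In subsections \ref{ss:low} and \ref{ss:up} we compare it with $J_\gamma$, and in subsection \ref{ss:pf} we prove Theorem \ref{t:A}. Adding a constant to $u$ does not change $\rho_u$, so we replace $u$ by $u-u(0)$. The prior is then $\sqrt\delta$ times a Brownian bridge, and $\cH=H_0^1(0,1)$ with $\|u\|^2=\delta^{-1}\int(u')^2$. Set
\[
h=\gamma^{1/3}/\delta,\qquad\eps=\gamma^{1/24}.
\]

\subsection{The Effective Functional}\label{ss:eff}

For $M\in\cH$ define
\[
\cE_\gamma(M)=\tfrac12\|M\|^2+\cW_\gamma(M),\qquad \cW_\gamma(M)=\kappa\sqrt{\delta/\gamma}\int_0^1\sqrt{|w|\rho_M}\,dx .
\]
Let $b_i=\kappa|w_i|^{1/2}$, and rescale by $R(z)=h\rho_M(hz)$. With $b=b_i$ on $I_i/h$,
\begin{equation}\label{e:resc}
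\gamma^{1/3}\cE_\gamma(M)=\int\tfrac12\bigl((\log R)'\bigr)^2+b\sqrt R\,dz .
\end{equation}
We call the right side the \emph{energy} of $R$. In the limit there is one profile $R_j:\R\to(0,\infty)$ for each node, with weight $b^j$ equal to $b_j$ on $z<0$ and $b_{j+1}$ on $z>0$. Taking indices modulo $K+1$, we define
\begin{equation}\label{e:Lambda}
\Lambda=\inf\Bigl\{\sum_j\int_\R\tfrac12\bigl((\log R_j)'\bigr)^2+b^j\sqrt{R_j}\,dz\ :\ \int_0^\infty R_{i-1}+\int_{-\infty}^0R_i=a_i\ \ \forall i\Bigr\}.
\end{equation}

Call $M_\gamma\in\cH$ \emph{minimizing} if $\cG(M_\gamma)\to y$ and $\gamma^{1/3}\cE_\gamma(M_\gamma)\to\Lambda$. A sequence of points $z_\gamma\in\T$ is \emph{low} if $h\rho_{M_\gamma}(z_\gamma)\to0$, and \emph{high} if it has no low subsequence. Two sequences are \emph{apart} if their distance, divided by $h$, tends to infinity. The following is proved in Appendix \ref{a:bar}.

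\begin{proposition}\label{p:bar}
{\rm(a)} The bounds \eqref{e:L0} hold. If $\cG(M_\gamma)\to y$, then $\liminf\gamma^{1/3}\cE_\gamma(M_\gamma)\ge\Lambda$. There is a minimizing sequence with $\cG(M_\gamma)=y$.

Every minimizing sequence has the following properties.

{\rm(b)} $\gamma^{1/3}\cW_\gamma(M_\gamma)\to\frac23\Lambda$, and $h\rho_{M_\gamma}$ is uniformly bounded.

{\rm(c)} $z_\gamma$ is low if and only if, for every $L$, the oscillation of $M_\gamma$ on $[z_\gamma-Lh,z_\gamma+Lh]$ tends to zero.

{\rm(d)} Along a subsequence there are high sequences $z^1_\gamma,\dots,z_\gamma^N$, with $1\le N\le K+1$, such that every sequence apart from them is low. At least half of them are within $O(h)$ of a node.
\end{proposition}

\subsection{Lower Bound}\label{ss:low}

Fix a grid which contains the nodes, has mesh at most $\gamma^{1/6}$, and has $N_0\lesssim\gamma^{-1/6}$ points. Let $V\subset\cH$ consist of the functions vanishing on it. The standard Gaussian on $V$ is a string of independent Brownian bridges. So, if $v$ is a centered Gaussian on $V$ with covariance at most $\eps^{-1}I$, then
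\begin{equation}\label{e:small}
\bbP(\|v\|_\infty>t)\le2N_0\exp\bigl(-2\eps t^2/(\delta\gamma^{1/6})\bigr).
\end{equation}
In particular, $\E[e^{2\|v\|_\infty};\|v\|_\infty>\eps]$ is smaller than every power of $\gamma$.

Given $M\in\cH$, we can add at most $\|M'\|_{L^1}/\eps$ points to the grid so that $M$ oscillates by at most $\eps$ on each cell. We call the result the grid \emph{adapted to} $M$. On a cell $Q$, the form $\int\zeta^2$ restricted to $H_0^1(Q)\subset\cH$ has eigenvalues $\delta|Q|^2/(\pi k)^2$.

\begin{proposition}\label{p:low}
Let $\nu=\sN(m,C)$ satisfy $J_\gamma(\nu)\lesssim\gamma^{-1/3}$. Then $u\sim\nu$ is a sum $M+v$ of independent Gaussians, with $M\in\cH$ almost surely and $v$ satisfying \eqref{e:small}, and there is a number $0\le\Sigma\le S_-(C)$ such that
\begin{align}
\tfrac12\|m\|^2+S(C)&\ge\Sigma+(1-\eps)\tfrac12\E\|M\|^2-O(\gamma^{-1/4}),\label{e:la}\\
\Sigma+\E^\nu\Phi_\gamma&\ge(1-\eps)\,\E\cW_\gamma(M)-O(\gamma^{-1/4}).\label{e:lb}
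\end{align}
\end{proposition}

\begin{proof}
Put $C'=C_V\wedge\eps^{-1}$ and $\Sigma=S_-(C')=S_-(C_V)$, so that $\Sigma\le S_-(C)$ by \eqref{e:inter}. Take $v\sim\sN(0,C')$ and $M\sim\sN(m,C-C')$. Write $C$ in blocks on $V^\perp\oplus V$, and let $T=C_{21}C_{11}^{-1}C_{12}$. The chain rule for relative entropy and the Schur complement formula give
\[
S(C)=S(C_{11})+S(C_V)+\tfrac12\tr T,\qquad \tr(C-C')=\tr C_{11}+\tr T+\tr(C_V-\eps^{-1})_+ .
\]
Apply $S(c)\ge\frac{1-\eps}2c+\frac12\log\eps$ to the at most $N_0$ eigenvalues of $C_{11}$, and $S(c)\ge S(c\wedge1)+\frac{1-\eps}2(c-\eps^{-1})_+$ to those of $C_V$. This proves \eqref{e:la}, and hence $\E\|M'\|_{L^1}\lesssim\gamma^{-1/6}$.

Now fix $M$, and write $\rho=\rho_M$ and $F(v)=\int w\rho e^{-v}$. By \eqref{e:ratio}, $\cG(M+v)-y=F(v)/\int\rho e^{-v}$. Using \eqref{e:small} and then \eqref{e:chaos},
\[
\E_v\Phi_\gamma(M+v)\ge\frac{e^{-2\eps}}{2\gamma^2}\E_v|F|^2-O(1)\ge\frac{e^{-2\eps}}{4\gamma^2}\sum_j\|(C')^{1/2}A_j(C')^{1/2}\|_\HS^2-O(1).
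\]
Here $A_j$ is the operator on $V$ given by the $j$th component of the form $\int w\tilde\rho\zeta^2$, where $\tilde\rho=\rho\,\E e^{-v}\ge\rho$. The space $V$ is the orthogonal sum of its parts supported in the intervals $I_i$, and $w$ is constant on each of them. Hence the $A_j$ have common eigenvectors, with eigenvalue vectors $w_i\tau_{ik}$, where $\tau_{ik}$ are the eigenvalues of $\int\tilde\rho\zeta^2$ on the $i$th part. Apply Lemma \ref{l:quad} on $V$. Then bound the $\tau_{ik}$ from below by restricting to functions which vanish on the grid adapted to $M$. This gives
\[
\Sigma+\E_v\Phi_\gamma(M+v)\ge\sum_Q\sum_{k\ge1}f\Bigl(\frac{e^{-\eps}\delta|Q|^2\inf_Q(|w|\rho)}{\gamma\pi^2k^2}\Bigr)-O(1),
\]
where $Q$ runs over the open cells. On each cell, $\inf_Q\rho\ge e^{-\eps}\rho$ and $|Q|\inf_Q\rho\le1$. By Lemma \ref{l:sum} the right side is at least
\[
e^{-\eps}\cW_\gamma(M)-O\bigl((N_0+\|M'\|_{L^1}/\eps)\log(1/\gamma)\bigr).
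\]
Averaging over $M$ proves \eqref{e:lb}.
\end{proof}

\subsection{Upper Bound}\label{ss:up}

For the matching construction we shrink each curved direction as in Section \ref{sec:S}, and remove the constant and linear parts of the misfit.

\begin{proposition}\label{p:up}
If $\cG(M)=y$ and $\cE_\gamma(M)\lesssim\gamma^{-1/3}$, then there is a Gaussian $\nu$ with $J_\gamma(\nu)\le\cE_\gamma(M)+o(\gamma^{-1/3})$.
\end{proposition}

\begin{proof}
Let $\rho=\rho_M$. The grid adapted to $M$ has $O(\gamma^{-5/24})$ cells. On each cell $Q$, diagonalize the form $\int\rho\zeta^2$ on $\{\zeta\in H_0^1(Q):\int\rho\zeta=0\}$. This gives orthonormal vectors $e_{Qk}$ and eigenvalues $\tau_{Qk}\le\delta|Q|^2\sup_Q\rho/(\pi k)^2$. Let $w_Q$ be the value of $w$ on $Q$, and put $t_{Qk}=|w_Q|\tau_{Qk}/\gamma$ and $c_{Qk}=c(t_{Qk})$. By Lemma \ref{l:sum},
\begin{equation}\label{e:upsum}
\sum_{Q,k}\Bigl(S(c_{Qk})+\tfrac14t_{Qk}^2c_{Qk}^2\Bigr)\le e^{\eps}\,\cW_\gamma(M).
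\end{equation}
Let $v=\sum c_{Qk}^{1/2}\xi_{Qk}e_{Qk}$, with covariance function $\Gamma(x,x')$ and variance $\sigma(x)=\Gamma(x,x)$. Note that $|\Gamma|\lesssim\gamma^{1/6}$. Let $\xi$ be an independent standard Gaussian on the orthogonal complement of the $e_{Qk}$, which has dimension $O(\gamma^{-5/24})$. We take for $\nu$ the law of
\[
M+\tfrac12\sigma+v+\gamma\xi .
\]
Its covariance has entropy $\sum S(c_{Qk})+O(\gamma^{-1/4})$.

We next bound the correction to the mean. Complete the $e_{Qk}$ to a basis $(e_k)$ of $H_0^1(Q)$ by adding one vector, to which we assign $c_k=0$. On $Q$ we have $\sigma=\sigma_0-\sum_k(1-c_k)e_k^2$. Here $\sigma_0=\sum_ke_k^2$ is the variance of a Brownian bridge, so $\sigma_0\lesssim\gamma^{1/6}$ and $|\sigma_0'|\le\delta$. By the Cauchy-Schwarz inequality,
\[
|\sigma'-\sigma_0'|^2\le4\sigma_0\sum_k(1-c_k)^2(e_k')^2 .
\]
Since $(1-c)^2\le4S(c)$ for $c\le1$, integrating and summing over the cells gives $\|\sigma\|^2\lesssim\gamma^{1/6}\gamma^{-1/3}$. Thus $\|M+\frac12\sigma\|^2=\|M\|^2+o(\gamma^{-1/3})$.

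Finally, let $F=\int w\rho e^{-v-\sigma/2}$. Then $\E F=\int w\rho=0$. Different cells are independent, and $\iint_{Q^2}\rho(x)\rho(x')\Gamma=0$ by construction. Therefore
\[
\E|F|^2=\sum_Q|w_Q|^2\iint_{Q^2}\rho(x)\rho(x')\bigl(e^{\Gamma}-1-\Gamma\bigr)\le\frac{1+o(1)}2\,\gamma^2\sum_{Q,k}t_{Qk}^2c_{Qk}^2 .
\]
By \eqref{e:small}, the denominator $\int\rho e^{-v-\sigma/2}$ is $1+o(1)$ outside an event whose probability is smaller than every power of $\gamma$. The map $\cG$ is bounded and Lipschitz in the supremum norm, and $\E\|\xi\|_\infty^2\lesssim1$. It follows that
\[
\E^\nu\Phi_\gamma\le(1+o(1))\tfrac14\sum_{Q,k}t_{Qk}^2c_{Qk}^2+O(\eps^{-1}).
\]
Adding the three contributions and using \eqref{e:upsum} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:A}}\label{ss:pf}

Propositions \ref{p:bar}(a) and \ref{p:up} show that $\limsup\gamma^{1/3}\min J_\gamma\le\Lambda$. Let $\nu_\gamma=\sN(m_\gamma,C_\gamma)$ satisfy $\limsup\gamma^{1/3}J_\gamma(\nu_\gamma)\le\Lambda$, and decompose it by Proposition \ref{p:low}. Adding \eqref{e:la} and \eqref{e:lb},
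\[
(1-\eps)\,\E\,\cE_\gamma(M)\le J_\gamma(\nu_\gamma)+O(\gamma^{-1/4}).
\]
Since $\E|\cG(u)-y|^2\lesssim\gamma^{5/3}$ and $\|v\|_\infty\to0$, we have $\cG(M)\to y$ in probability. By Proposition \ref{p:bar}(a), $\gamma^{1/3}\cE_\gamma(M)\ge\Lambda-o(1)$ with probability tending to one. This proves (i), and it also shows that
\begin{equation}\label{e:prob}
\cG(M)\to y\quad\text{and}\quad\gamma^{1/3}\cE_\gamma(M)\to\Lambda\quad\text{in probability.}
\end{equation}
Typical samples therefore have barriers. To prove (ii) we must show that their positions are not random, and that the mean shares them.

\emph{Step 1: the size of the misfit.} For fixed $\lambda>0$ we have $J_{\gamma/\lambda}(\nu_\gamma)=J_\gamma(\nu_\gamma)+(\lambda^2-1)\E^{\nu_\gamma}\Phi_\gamma$. By (i), every limit point $\phi$ of $\gamma^{1/3}\E^{\nu_\gamma}\Phi_\gamma$ satisfies $(\lambda^2-1)\phi\ge(\lambda^{1/3}-1)\Lambda$. Letting $\lambda\to1$ from both sides gives
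\begin{equation}\label{e:vir}
\gamma^{1/3}\E^{\nu_\gamma}\Phi_\gamma\to\tfrac16\Lambda,\qquad\gamma^{1/3}\Dkl(\nu_\gamma\|\mu_0)\to\tfrac56\Lambda .
\end{equation}

\emph{Step 2: $\|C_\gamma\|=o(\gamma^{-1/3})$.} We may assume that $c=\|C_\gamma\|$ exceeds one; let $e$ be a corresponding unit eigenvector. Then $\nu_\gamma$ is the mixture, over a standard normal $t$, of
\[
\nu_\gamma^t=\sN\bigl(m_\gamma+t\sqrt{c-1}\,e,\ C_\gamma-(c-1)e\otimes e\bigr).
\]
By \eqref{e:J}, $\E_tJ_\gamma(\nu^t_\gamma)=J_\gamma(\nu_\gamma)+\frac12\log c$, and $c\lesssim\gamma^{-1/3}$. So the nonnegative quantity $\gamma^{1/3}(J_\gamma(\nu_\gamma^t)-\min J_\gamma)$ tends to zero in mean. Every subsequence has a further subsequence along which it tends to zero for almost every $t$. For those $t$, \eqref{e:vir} applies to $\nu_\gamma^t$. But $\gamma^{1/3}\Dkl(\nu_\gamma^t\|\mu_0)$ is a quadratic polynomial in $t$, and it has the same limit at three distinct points. Its leading coefficient $\frac12\gamma^{1/3}(c-1)$ must tend to zero.

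\emph{Step 3: the fluctuations are flat on the scale $h$.} Divide $\T$ into arcs $Q$ with lengths in $[h,2h]$. Write $u-m_\gamma=v_1+v_2$, with covariances $C_\gamma\wedge2$ and $(C_\gamma-2)_+$. Comparison with the prior gives $\max_Q\osc_Qv_1\to0$ in probability. For $o_Q=\osc_Qv_2$ we use $o_Q^2\le|Q|\int_Q(v_2')^2$, and also Anderson's inequality, to find
\[
\sum_Q\E o_Q^2\lesssim h\tr(C_\gamma-2)_+\lesssim1,\qquad\max_Q\E o_Q^2\lesssim h\|C_\gamma\|\to0 .
\]
Hence $\E\max_Qo_Q^4\lesssim\sum_Q(\E o_Q^2)^2\to0$.

\emph{Step 4: conclusion.} By \eqref{e:prob} and Step 3, there are sets $T_\gamma$ with $\nu_\gamma(T_\gamma)\to1$ and the following property. Every sequence $u_\gamma\in T_\gamma$ is within $\eps$, in the supremum norm, of a minimizing sequence, and the oscillation of $u_\gamma-m_\gamma$ on arcs of length $h$ tends to zero uniformly. By Proposition \ref{p:bar}(c), all sequences $u_\gamma\in T_\gamma$ have the same low and high sequences of points.

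Since $\nu_\gamma$ is symmetric about $m_\gamma$, we can choose $u_\gamma\in T_\gamma$ such that $\bar u_\gamma=2m_\gamma-u_\gamma\in T_\gamma$. Take the subsequence and the points $z_\gamma^k$ given for $u_\gamma$ by Proposition \ref{p:bar}(d). Every sequence of points outside $U_\gamma$ is low. So, for any $\tilde u_\gamma\in T_\gamma$, the density $\rho=\rho_{\tilde u_\gamma}$ satisfies
\[
\int_{\T\setminus U_\gamma}\rho\le\sup_{\T\setminus U_\gamma}\sqrt{h\rho}\ \int_\T\sqrt{\rho/h}\to0,
\]
because the last integral is bounded by a multiple of the energy. This holds for all sequences in $T_\gamma$, and therefore uniformly on $T_\gamma$, which proves the claim about $\E^{\nu_\gamma}$. For the mean we use the identity
\[
\rho_{m_\gamma}=\sqrt{\rho_{u_\gamma}\rho_{\bar u_\gamma}}\Big/\int\sqrt{\rho_{u_\gamma}\rho_{\bar u_\gamma}} .
\]
By \eqref{e:resc} and Proposition \ref{p:bar}(b), both densities are of order $1/h$ within distance $h$ of each $z_\gamma^k$. The denominator is thus of order one. It follows that $\rho_{m_\gamma}(z_\gamma^k)\asymp1/h$ and $\rho_{m_\gamma}\lesssim\rho_{u_\gamma}+\rho_{\bar u_\gamma}$, and (ii) is proved.

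\section{MCMC Sampling}\label{sec:M}

We now prove Theorem \ref{t:mcmc}. The first step applies to any Gaussian.

\begin{lemma}\label{l:acc}
The acceptance rate of {\rm pCN}$(\sN(m,C),\beta)$ is at most $Z_\gamma^{-1}\exp(-\frac12\beta^2S_-(C))$. If $S_-(C)>0$, the spectral gap is zero.
\end{lemma}

\begin{proof}
Let $P$ be the proposal kernel, let $\pi=\mu_0(du)P(u,dv)$, and let $\pi^T$ be its transpose. At stationarity, the measure of accepted moves is the minimum of $\mu_\gamma(du)P(u,dv)$ and its transpose. It is therefore at most $Z_\gamma^{-1}(\pi\wedge\pi^T)$. The total mass of $\pi\wedge\pi^T$ is at most the affinity $\int\sqrt{d\pi\,d\pi^T}$.

In the eigenbasis of $C$, $\pi$ is a product of planar Gaussians. With $r=\sqrt{1-\beta^2}$, the factor for an eigenvalue $c$ has covariance
\[
\begin{pmatrix}1&r\\ r&r^2+\beta^2c\end{pmatrix}.
\]
Its determinant is $\beta^2c$. The average of this matrix and the one with the variables exchanged has determinant $\beta^2c+\frac14\beta^4(1-c)^2$. A difference of means only reduces the affinity, so the affinity of this factor is at most
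\[
\Bigl(1+\frac{\beta^2(1-c)^2}{4c}\Bigr)^{-1/2}\le\Bigl(\frac{(1+c)^2}{4c}\Bigr)^{-\beta^2/2}\le e^{-\frac12\beta^2S(c\wedge1)} .
\]
The first inequality is Bernoulli's. The second follows by comparing the derivatives of $\log((1+c)^2/4c)$ and $S(c)$ on $(0,1]$. Taking the product proves the first claim.

Suppose that some eigenvalue $c$ is less than one, and let $A_t$ be the event that the corresponding coordinate exceeds $t$. The stationary flow out of $A_t$ is at most $Z_\gamma^{-1}\pi(v\in A_t)$. This is $o(\mu_0(A_t))$ as $t\to\infty$, because $r^2+\beta^2c<1$. For fixed $\gamma$ the potential $\Phi_\gamma$ is bounded, so $\mu_\gamma(A_t)$ is comparable to $\mu_0(A_t)$. Testing the Dirichlet form with $1_{A_t}$ shows that the gap is zero.
\end{proof}

For $\nu_\gamma$ as in the theorem, \eqref{e:prob} and Proposition \ref{p:bar}(b) show that $\gamma^{1/3}\cW_\gamma(M)\to\frac23\Lambda$ in probability. Combining this with \eqref{e:lb} and \eqref{e:vir},
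\[
\liminf\gamma^{1/3}S_-(C_\gamma)\ge\tfrac23\Lambda-\tfrac16\Lambda=\tfrac12\Lambda .
\]
Lemmas \ref{l:post} and \ref{l:acc} now give the claims about $\nu_\gamma$.

For the prior, put $g=e^{-\Phi_\gamma}\le1$. The measure of accepted moves is at least $Z_\gamma^{-1}g(u)g(v)\mu_0(du)P(u,dv)$. The Ornstein-Uhlenbeck operator $P$ is nonnegative on $L^2(\mu_0)$ and fixes constants, so the total mass is at least $Z_\gamma$. When $\beta=1$ the same lower bound equals $Z_\gamma\,\mu_\gamma\otimes\mu_\gamma$. Since the independence sampler has nonnegative spectrum, its gap is at least $Z_\gamma$. Lemma \ref{l:post} completes the proof of Theorem \ref{t:mcmc}.

\section{Arbitrary Dimension}\label{sec:B}

We turn to Problem B, where $\cH=H^s(\T^d)$, and put $\theta=d/2s<1$. There is no explicit solution of \eqref{e:darcy}, and we work with the Hessian of $\cG$ instead.

\subsection{Derivatives of the Forward Map}

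Let $q_j\in H_0^1(D)$ solve $-\nabla\cdot(e^u\nabla q_j)=\ell_j$, and set
\[
X=e^{u/2}\nabla p,\qquad Y_j=e^{u/2}\nabla q_j,\qquad \mathsf e_u=|X|^2+\sum_j|Y_j|^2 .
\]
Let $\Pi$ be the orthogonal projection in $L^2(D;\R^d)$ onto $\{e^{u/2}\nabla\phi:\phi\in H_0^1\}$. The map $\cG$ is bounded and smooth on $C(\T^d)$, with derivatives growing at most exponentially. Differentiating \eqref{e:darcy} in the direction $\zeta$ gives $e^{u/2}\nabla\dot p=-\Pi(\zeta X)$. Differentiating again, and testing both equations with $q_j$,
\begin{equation}\label{e:hess}
D\cG_j(u)\zeta=-\int\zeta\,X\cdot Y_j,\qquad D^2\cG_j(u)[\zeta,\zeta]=\bigl\langle(2\Pi-I)\zeta X,\zeta Y_j\bigr\rangle_{L^2}.
\end{equation}
Since $2\Pi-I$ is an isometry, $|D^2\cG_j(u)[\zeta,\zeta]|\le\int\mathsf e_u\zeta^2$.

The next two lemmas are proved in Appendix \ref{a:pde}. The first says that thin barriers can fit the data with arbitrarily little curvature. The second says that media of bounded contrast always have many curved directions. For an integer $N$, let
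\[
\varpi_N(M)=\sup_{|z|\le\sqrt d/N}\|M(\cdot+z)-M\|_{L^2(\T^d)} .
\]

\begin{lemma}\label{l:lam}
$D\cG(m)$ is onto for every $m\in C^\infty(\T^d)$. For admissible $y$, the infimum of $\int_D\mathsf e_m^\theta$ over such $m$ with $\cG(m)=y$ is zero.
\end{lemma}

\begin{lemma}\label{l:curv}
For every $R$ there are $t,c\in(0,1)$ with the following property. Let $N\ge1/c$, and let $M\in C(\T^d)$ satisfy $\osc M\le R$ and $\varpi_N(M)\le c$. If $v\sim\sN(0,C)$ with $C\preceq t^2I$, then $\E D^2\cG_1(M+v)$ has at least $cN^d$ eigenvalues of modulus at least $cN^{-2s}$.
\end{lemma}

\subsection{Upper Bound}

Fix a smooth $m$ with $\cG(m)=y$, and $\omega\in C^\infty(\T^d)$ with $\omega>\mathsf e_m$ on $\overline D$. We show that
\begin{equation}\label{e:upB}
\limsup\gamma^\theta\min J_\gamma\lesssim\int\omega^\theta,
\end{equation}
with a constant depending only on $d$, $s$ and $K$. By Lemma \ref{l:lam}, this gives $\cD(\gamma)=o(\gamma^{-\theta})$.

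Let $W$ be the operator on $\cH$ with form $\int\omega\zeta^2$, and let $\gamma t_k$ be its eigenvalues. Weyl's law \cite{BS} states that the number of eigenvalues above $\lambda$ is asymptotic to $c_d\lambda^{-\theta}\int\omega^\theta$ as $\lambda\to0$. Consequently
\begin{equation}\label{e:weyl}
\limsup\gamma^\theta\sum_k\log(1+t_k^2)\lesssim\int\omega^\theta .
\end{equation}
Choose smooth functions $\phi=(\phi_1,\dots,\phi_K)$ with $D\cG(m)\phi=I$. For $\alpha\in\R^K$ and $g\in\cH^K$ consider
\[
\nu_{\alpha,g}=\sN(m+\alpha\cdot\phi,C_g),\qquad C_g^{-1}=I+\gamma^{-1}W+\gamma^{-2}\sum_jg_j\otimes g_j .
\]
This combines a Schr\"odinger potential with a finite rank term, the two devices used in \cite{PSSWb}. The covariance $C_g$ is dominated by the one with Fourier variances $(\langle k\rangle^{2s}+\min\omega/\gamma)^{-1}\lesssim\gamma^\eta\langle k\rangle^{-2s(1-\eta)}$. Fix $\eta>0$ small enough that $s(1-\eta)>d/2+\eta$. Then, uniformly in $g$, the fluctuation is dominated by $\gamma^{\eta/2}$ times a fixed Gaussian with samples in the H\"older space $C^\eta$.

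We select $(\alpha,g)$ as a fixed point of
\[
(\alpha,g)\mapsto\bigl(\alpha+y-\E^{\nu_{\alpha,g}}\cG,\ \E^{\nu_{\alpha,g}}D\cG\bigr).
\]
By Taylor's theorem the first component is $O(|\alpha|^2)+o(1)$. It therefore preserves the ball $|\alpha|\le r$, for any small fixed $r$ and all small $\gamma$. By \eqref{e:hess}, each $\E D\cG_j$ is integration against a function in a fixed ball of $L^1$. These functionals have compact convex closure $\mathcal K$ in $\cH$, because $\cH$ embeds compactly in $C(\T^d)$. The map is continuous, since $C_g^{1/2}$ depends continuously on $g$ in the Hilbert-Schmidt norm. Schauder's fixed point theorem on $\{|\alpha|\le r\}\times\mathcal K^K$ yields $\nu=\nu_{\alpha,g}$ with
\[
\E^\nu\cG=y,\qquad\|C_g^{1/2}\E^\nu D\cG_j\|^2=\langle g_j,C_gg_j\rangle\le\gamma^2 .
\]

By Schauder estimates \cite[Section 8.11]{GT}, $\mathsf e_u\le\omega$ for all $u$ in a $C^\eta$-neighborhood of $m$. There $\pm D^2\cG_j(u)\preceq W$. For small $r$, the complement of this neighborhood has $\nu$-probability smaller than every power of $\gamma$. On the complement we use $\|D^2\cG_j(u)\|_\HS\lesssim\int\mathsf e_u$, which has bounded moments. Now $\pm A\preceq B$ implies $\|A\|_\HS\le\|B\|_\HS$, as one sees in an eigenbasis of $A$. Since $C_g\preceq(I+\gamma^{-1}W)^{-1}$, the upper bound in \eqref{e:chaos} gives
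\[
\E^\nu\Phi_\gamma\le\frac K4\sum_k\Bigl(\frac{t_k}{1+t_k}\Bigr)^2+O(1).
\]
By interlacing, $S(C_g)\le\sum_kS(1/(1+t_k))+O(\log(1/\gamma))$. Both sums are bounded by a multiple of $\sum_k\log(1+t_k^2)$, and the mean is bounded in $\cH$. So \eqref{e:upB} follows from \eqref{e:weyl}.

\subsection{Lower Bound at Bounded Contrast}

To finish the proof of Theorem \ref{t:B}, it is enough to show that for fixed $R,\eta>0$,
\[
\nu=\sN(m,C),\quad\nu(\osc u\le R)\ge\eta\qquad\Longrightarrow\qquad J_\gamma(\nu)\gtrsim\gamma^{-\theta}.
\]
Let $N=\lceil\gamma^{-1/2s}\rceil$. We may assume that $J_\gamma(\nu)\le N^d$. Choose $R_0$ with $\mu_0(\osc u>R_0)\le\eta/2$, and take $t,c$ from Lemma \ref{l:curv} for $R+R_0$. Put $\hat C=C\wedge1$, and write $u=M+v$ with $v\sim\sN(0,t^2\hat C)$ independent of $M$. By Anderson's inequality, $\osc M\le R+R_0$ with probability at least $\eta/2$.

Let $L=N^{(1+\theta)/2}$, and let $M_{>L}$ be the part of $M$ with frequencies above $L$. The covariance of $M$ is at most $2I+(C-2)_+$, so
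\[
\E\|M_{>L}\|_{L^2}^2\lesssim L^{d-2s}+L^{-2s}\bigl(\|m\|^2+\tr(C-2)_+\bigr)\lesssim L^{-2s}N^d\to0 .
\]
Also $\varpi_N(M)\lesssim(L/N)\osc M+\|M_{>L}\|_{L^2}$. For small $\gamma$, therefore, $M$ satisfies the hypotheses of Lemma \ref{l:curv} with probability at least $\eta/4$. Write $A_M=\E_vD^2\cG_1(M+v)$, and take the infimum below over such $M$. By \eqref{e:chaos}, applied conditionally on $M$, and Lemma \ref{l:quad},
\[
J_\gamma(\nu)\ge\inf_M\Bigl\{S(\hat C)+\frac{\eta t^4}{16\gamma^2}\|\hat C^{1/2}A_M\hat C^{1/2}\|_\HS^2\Bigr\}\ge cN^df\Bigl(\frac{c\sqrt\eta\,t^2}{2\gamma N^{2s}}\Bigr)\gtrsim\gamma^{-\theta}.
\]

\section{Conclusions}\label{sec:C}

For an elliptic inverse problem with finitely many accurate observations, the best Gaussian is governed by the curvature of the set of media that fit the data, and it acquires features which the posterior does not have. Since we allow every covariance, a richer parameterization cannot repair this. Nor can a moderate mixture lower the divergence: for $n$ components with weights $\pi_i$ one has $J_\gamma(\sum\pi_i\nu_i)\ge\sum\pi_iJ_\gamma(\nu_i)-\log n$, so Theorem \ref{t:A}(i) persists whenever $\log n=o(\gamma^{-1/3})$.

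Theorem \ref{t:mcmc} gives a negative answer, for the inverse problem, to the question about spectral gaps in \cite{PSSWb}. It does not conflict with the computations there, in which $\gamma^{1/3}/\delta$ is at least comparable to the spacing of the sensors. Our structural results concern Gaussians which are globally near optimal. They do not describe local minimizers, or minimizers within a family of fixed rank. For $d\ge2$ we have proved blow-up, but we have not determined the order of $\cD(\gamma)$ or the shape of the optimal medium.

\appendix

\section{The Barrier Problem}\label{a:bar}

We prove Proposition \ref{p:bar}, working with the rescaled density $R$ of \eqref{e:resc}. Write $\Lambda(a')$ for the infimum \eqref{e:Lambda} with masses $a_i'$ and the same weights. Stretching the two half-lines that carry $a_i$ by a factor $t$ multiplies their mass by $t$, and their energy by at most $\max(t,1/t)$. Hence $\Lambda(\cdot)$ is Lipschitz near $a$. We shall also use
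\begin{equation}\label{e:mm}
\tfrac12\bigl((\log R)'\bigr)^2+b\sqrt R\ge4\sqrt{2b}\,\bigl|(R^{1/4})'\bigr|,\qquad\int_{\{R\le r\}}R\le\sqrt r\int\sqrt R .
\end{equation}

\subsection{The Constant}

Consider a half-line with weight $b$, on which $R$ has mass $a$, finite energy and maximum $H$. Subtract $bR/\sqrt H$ from the integrand and use the inequality between arithmetic and geometric means. The energy is at least
\[
\frac{ab}{\sqrt H}+\int_0^H\Bigl(2b\bigl(\sqrt R-R/\sqrt H\bigr)\Bigr)^{1/2}\frac{dR}R=\frac{ab}{\sqrt H}+\pi\sqrt{2b}\,H^{1/4}\ge3\Bigl(\frac{\pi^2ab^2}2\Bigr)^{1/3}.
\]
Equality holds for $R=H(1+b\sqrt Hz^2/8)^{-2}$ with $H^{3/4}=a\sqrt{2b}/\pi$. Since $a^{1/3}$ is subadditive, $\Lambda\ge\Lambda_0$. For the upper bound, let $R_{i-1}$ be the even profile of this form with total mass $a_i$, translated far to the right. In the limit of large translation, continuity of $\Lambda(\cdot)$ gives $\Lambda\le2^{2/3}\Lambda_0$.

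\subsection{Cutting and Gluing}

The \emph{tail} $r(1+r^{1/4}z)^{-4}$, $z\ge0$, has energy $O(r^{1/4})$ and mass $O(r^{3/4})$. Suppose that $R$ is defined on a circle of any length, divided into $K+1$ arcs with weights $b_i$ and masses $a_i'$ near $a_i$. Suppose that each closed arc contains a \emph{cut point} where $R\le r$. Cut at these points and attach a tail to each loose end. The result is a competitor in \eqref{e:Lambda}, and so
\begin{equation}\label{e:cut}
\text{energy of }R\ \ge\ \Lambda(a')-O(r^{1/4}).
\end{equation}
The arc $I_i/h$ contains a point where $R\le h/|I_i|$. This proves the lower bound in (a).

Conversely, take nearly optimal profiles in \eqref{e:Lambda}. They vanish at infinity by \eqref{e:mm}. Replace them by tails beyond the outermost points where they equal $r$. Place them at the nodes of the circle of length $1/h$, and join neighboring tails where they cross. As $h\to0$ and then $r\to0$, the masses tend to $a_i$ and the energy increases by at most $o(1)$. Multiplication by $e^{t_i\chi_i}$, with $\chi_i\ge0$ a fixed bump inside the $i$th arc next to a node and $t_i=o(1)$, restores the masses exactly. A diagonal argument completes the proof of (a).

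\subsection{Minimizing Sequences}

Let $R$ come from a minimizing sequence. By \eqref{e:mm}, $R$ is bounded and each interval $I_i$ contains a high sequence. Since $\int R=1$, every arc of diverging rescaled length contains a low sequence.

Let $(E_1,E_2)$ be a limit point of the two terms of the energy, so that $E_1+E_2=\Lambda$. Applying \eqref{e:cut} to $\lambda R(\lambda\,\cdot)$ gives $\lambda E_1+\lambda^{-1/2}E_2\ge\Lambda$ for all $\lambda>0$. Thus $E_2=2E_1$, which proves (b).

For (c) and (d) we \emph{delete} a component of $\{R<r\}$, by removing it and identifying its endpoints. If it contains a node, that node moves to the point of identification. By \eqref{e:mm}, the mass lost is $O(\sqrt r)$.

Let $z$ be low, and fix a window of bounded length about it. The gradient term is bounded, so the maximum $r'$ of $R$ on the window tends to zero. Delete the component of $\{R<2r'\}$ containing the window. Every arc still has a point where $R=o(1)$, so by \eqref{e:cut} the remaining energy is at least $\Lambda-o(1)$. The energy of the window therefore tends to zero, and so does the oscillation of $\log R$ on it. Conversely, if this oscillation tends to zero on every bounded window, then $\int R=1$ forces $R(z)\to0$. This proves (c).

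Now take $N\ge2$ high sequences which are pairwise apart, and call the arcs between consecutive ones \emph{gaps}. We claim that, however low cut points are chosen in the intervals $I_i$, every gap eventually contains one. Suppose that, along a subsequence, some gap does not. The gap contains a low sequence. For small fixed $r$, the component of $\{R<r\}$ around it lies within the gap. Deleting this component leaves the cut points intact, and by \eqref{e:mm} it saves at least $cr^{1/4}-o(1)$ in energy, with $c>0$ independent of $r$. Then \eqref{e:cut} gives
\[
\Lambda-cr^{1/4}\ge\Lambda-O(r^{1/2}),
\]
which is false for small $r$. This proves the claim, and hence $N\le K+1$.

Select high sequences one at a time, each apart from the previous ones, passing to subsequences as needed. The process stops after at most $K+1$ steps, and every sequence apart from those selected is then low. We may assume that each selected sequence either stays at bounded rescaled distance from a node, or is \emph{free}, meaning apart from all nodes. If $N=1$, the sequence is not free, because every interval contains a high sequence. Suppose that $N\ge2$ and that both ends of some gap are free. No interval is contained in this gap, since its high sequence would be apart from all those selected. An interval which meets the gap thus contains one of its ends, and extends a diverging distance beyond that end. All cut points can then be chosen outside the gap, contrary to the claim. No two consecutive sequences are free, and (d) follows.

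\section{Estimates for the Darcy Problem}\label{a:pde}

We use the H\"older and Harnack estimates of De Giorgi, Nash and Moser \cite[Chapter 8]{GT}, and two further results. Meyers' theorem \cite{Meyers} states that if $\|u\|_\infty\le R$, then $\nabla p$ and $\nabla q_j$ are bounded in $L^r(D)$, where the exponent $r>2$ and the bound depend on $u$ only through $R$. Strong unique continuation \cite{Aron} states that, for smooth $u$, $\nabla p$ cannot vanish to infinite order at a point. It would do so at a density point of its zero set, and hence $\nabla p\ne0$ almost everywhere.

\subsection{Proof of Lemma \ref{l:lam}}

Suppose that $\sum_jc_jD\cG_j(m)=0$, and let $q=\sum_jc_jq_j$. By \eqref{e:hess}, $\nabla p\cdot\nabla q=0$. Testing \eqref{e:darcy} with $q^2p$ gives $\int e^mq^2|\nabla p|^2=0$. Hence $q=0$, so $\sum_jc_j\ell_j=0$ and $c=0$. This proves surjectivity.

Let $y=\cG(u^\dagger)$, and let $p$ now be the pressure for $u^\dagger$. Let $F$ be a smooth increasing diffeomorphism of $[0,1]$, with $F'$ equal to the same constant near both ends. Then $m=u^\dagger-\log F'(p)$ is smooth on $\T^d$. Its pressure is $F(p)$, because the flux is unchanged. Put $\psi_0=1$ and $\psi_j(t)=\int_{\{p>t\}}\ell_j$. We have $F(1)=1$ and $\cG(m)=y$ provided that
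\begin{equation}\label{e:mom}
\int_0^1F'\psi_j\,dt=\int_0^1\psi_j\,dt,\qquad0\le j\le K .
\end{equation}

Fix $\eta>0$. Let $\varphi\ge0$ be smooth and $1$-periodic, with mean one, vanishing near the integers, and positive on at most a fraction $\eta$ of each period. Choose smooth functions $\chi_i$ dual to a basis of ${\rm span}\{\psi_j\}$. Since $\varphi(n\,\cdot)\rightharpoonup1$ weak-$*$ as $n\to\infty$, there are coefficients $c_i\to0$ such that $g(t)=\varphi(nt)(1+\sum_ic_i\chi_i(t))$ satisfies \eqref{e:mom} in place of $F'$. The image of Lebesgue measure under $p$ is absolutely continuous, because $\nabla p\ne0$ almost everywhere. So we can fix $n$ large enough that $g\ge0$ and
\[
|B|\le2\eta,\quad\text{where }B=\{g(p)>0\},\qquad\text{and}\qquad\int g(p)\,\mathsf e_{u^\dagger}\le3\int\mathsf e_{u^\dagger}.
\]
For $0<\tau<1$, take $F'=(1-\tau)g+\tau$, and call the resulting medium $m_\tau$. It satisfies $\cG(m_\tau)=y$.

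Marking the fields of $u^\dagger$ by a dagger, we have $|X|^2=F'(p)|X^\dagger|^2$, which tends to zero outside $B$ as $\tau\to0$. To treat $Y_j$, let $r_\tau=e^{-u^\dagger}((1-\tau)g(p)+\tau)$ and
\[
E_j(\tau)=\inf\Bigl\{\int r_\tau|\sigma|^2:\ \sigma\in L^2(D;\R^d),\ -\nabla\cdot\sigma=\ell_j\Bigr\},\qquad0\le\tau<1 .
\]
For $\tau>0$ we have $r_\tau=e^{-m_\tau}$, and by Thomson's principle the infimum is attained at $\sigma=e^{m_\tau}\nabla q_j$. Thus $\int|Y_j|^2=E_j(\tau)\le\int F'(p)|Y_j^\dagger|^2$. Since $r_0$ vanishes outside $B$ and $r_\tau\ge(1-\tau)r_0$,
\[
\int_{D\setminus B}|Y_j|^2\le E_j(\tau)-(1-\tau)E_j(0).
\]
As an infimum of continuous functions, $E_j$ is upper semicontinuous. The left side therefore tends to zero with $\tau$. We have shown that $\int\mathsf e_{m_\tau}\le3\int\mathsf e_{u^\dagger}$ and $\int_{D\setminus B}\mathsf e_{m_\tau}\to0$. H\"older's inequality gives
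\[
\limsup_{\tau\to0}\int\mathsf e_{m_\tau}^\theta\le(2\eta)^{1-\theta}\Bigl(3\int\mathsf e_{u^\dagger}\Bigr)^\theta,
\]
and $\eta$ is arbitrary.

\subsection{Proof of Lemma \ref{l:curv}}

Subtracting a constant, we assume that $\|M\|_\infty\le R$. Implied constants may depend on $R$. Write $Y=Y_1$, and let $\Xi_u=(e^{u/2},X,Y)$ be the fields for the medium $u$.

\emph{Step 1: $X\cdot Y$ is not small.} Take $u=M$. The pressure is uniformly H\"older continuous up to the boundary, so it equals $\frac12$ at a point whose distance from the boundary is bounded below. Harnack's inequality for $p$ and $1-p$ then gives $\int\ell_1p(1-p)\gtrsim1$. Testing the equation for $q_1$ with $p(1-p)$,
\[
\int|X\cdot Y|\ge\int(1-2p)\,X\cdot Y=\int\ell_1p(1-p)\gtrsim1 .
\]
By Meyers' theorem there is $c_1=c_1(R)>0$ such that, for one choice of sign,
\begin{equation}\label{e:good}
\pm X\cdot Y\ge c_1,\qquad|X|+|Y|\le1/c_1
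\end{equation}
on a set of measure at least $c_1$. We treat the plus sign; the other case is identical.

\emph{Step 2: the fields are nearly constant on most cubes.} Divide $D$ into $N^d$ equal cubes $Q$. Let $\Xi_Q=(k_Q,X_Q,Y_Q)$ be the average of $\Xi_M$ on $Q$. Denote translation by $z$ with a subscript, where $|z|\le\sqrt d/N$. Away from the boundary,
\[
\nabla\cdot\bigl(e^M\nabla(p_z-p)\bigr)=\nabla\cdot\bigl((e^M-e^{M_z})\nabla p_z\bigr).
\]
The equation for $q_1$ is the same, apart from a source of size $O(|z|)$ in $H^{-1}$. By H\"older's inequality and Meyers' theorem, the flux on the right is small in $L^2$ when $\varpi_N(M)$ is small. Also $\|p_z-p\|_{L^2}\lesssim|z|$ in the interior, and likewise for $q_1$. Caccioppoli's inequality shows that $(\Xi_M)_z-\Xi_M$ is small in $L^2$ on each fixed interior slab. By Meyers' theorem again, a thin boundary layer contributes little. Hence $\sum_Q\int_Q|\Xi_M-\Xi_Q|^2\to0$ as $\varpi_N(M)+1/N\to0$, uniformly in $M$.

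The energy estimate gives $\|\Xi_{M+v}-\Xi_M\|_{L^2}\lesssim\|v\|_\infty e^{O(\|v\|_\infty)}$, whose mean square is $O(t^2)$. Now use Chebyshev's inequality, and decrease $c_1$ by a fixed factor. For any $\eta>0$, if $t$ and $c$ are small enough, then at least $c_1N^d$ cubes are \emph{good}, meaning that $X_Q,Y_Q$ satisfy \eqref{e:good} and
\begin{equation}\label{e:flat}
\E\frac1{|Q|}\int_Q|\Xi_{M+v}-\Xi_Q|^2\le\eta^2 .
\end{equation}

\emph{Step 3: test functions.} Given $\eta_0>0$, choose a nonzero smooth $\phi_0$, supported in the open ball of radius $\frac12$, with $\|\nabla\phi_0-e_1\partial_1\phi_0\|_{L^2}\le\eta_0\|\partial_1\phi_0\|_{L^2}$. A bump multiplied by a rapid oscillation in the first variable will do. In each good cube place a copy $\phi_Q$, shrunk by the factor $N$ and rotated so that $e_1$ points along $X_Q$. Let $\zeta_Q$ be its derivative in that direction, and normalize so that $\|\zeta_Q\|_{L^2}=1$. Then $|\nabla\phi_Q|^2\le L/|Q|$, where $L$ depends only on $\eta_0$.

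For $\sum_Qz_Q^2=1$, put $\zeta=\sum_Qz_Q\zeta_Q$ and $\phi=\sum_Qz_Qk_Q^{-1}|X_Q|\phi_Q$. Let $X$, $Y$ and $\Pi$ now refer to $u=M+v$. Replacing the fields by $\Xi_Q$ on each cube, and estimating the error by \eqref{e:flat}, we obtain
\[
\E\|(I-\Pi)\zeta X\|_{L^2}^2\le\E\|\zeta X-e^{u/2}\nabla\phi\|_{L^2}^2\lesssim\eta_0^2+L\eta^2,
\]
\[
\E\|\zeta Y\|_{L^2}^2\lesssim1+L\eta^2,\qquad\E\int\zeta^2X\cdot Y\ge c_1-O(L\eta).
\]
By \eqref{e:hess}, $D^2\cG_1(u)[\zeta,\zeta]=\int\zeta^2X\cdot Y-2\langle(I-\Pi)\zeta X,\zeta Y\rangle$. Choosing first $\eta_0$ and then $\eta$ small, its expectation is at least $c_1/2$.

Finally, $\|\zeta\|_{H^s}^2\lesssim N^{2s}$. For integer $s$ this holds because the supports are disjoint, and the general case follows by interpolation. So the form $\E D^2\cG_1(M+v)$ is at least a constant times $N^{-2s}\|\zeta\|^2$ on a subspace of dimension at least $c_1N^d$. The min-max principle completes the proof.

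\end{document}
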